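# An Elementary Proof of Concentration for the Risk of Empirical Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartlett, Mendelson and Philips showed that the risk of an empirical minimizer over a bounded, star-shaped Bernstein class lies, with high probability, between the smallest and the largest near-maximizer of $\xi'_n(r)-r$, where $\xi'_n(r)=\mathbb E\sup\{\mathbb Ef-\mathbb E_nf: f\in F,\ \mathbb Ef=r\}$. We give a short proof that quotes no result from empirical process theory. The main step is a direct derivation of both tails of Talagrand's inequality from convexity and the estimate $e^z\le 1+z+z^2$: the sample is revealed one point at a time, and the unrevealed summands are dilated by a fixed factor. The theorem then follows by rescaling the minimizer onto finitely many levels of the class. We also make explicit how the constant depends on the bound on the functions, and show that some dependence is necessary.

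**Keywords:** empirical risk minimization, concentration inequalities, Bernstein classes, star-shaped classes, local complexity.

## 1 Introduction

Most bounds on the risk of an empirical minimizer compare empirical and true means uniformly over part of the class, and they can be far from the truth. The main theorem of Bartlett, Mendelson and Philips [3, Theorem 7], whose proof is given by Bartlett and Mendelson in [1], locates the risk from both sides in terms of a deterministic function of one variable. Results of the same kind were later obtained for Gaussian least squares by Chatterjee [5], and under curvature assumptions by van de Geer and Wainwright [17] and Saumard [15].

The argument of [1] first localizes the minimizer by means of isomorphic coordinate projections. It then compares thin belts of the class with a nearly optimal level. Its deep ingredient is Talagrand's inequality [16], which is needed for both tails and with a leading constant arbitrarily close to one (see [2, Section 4]). That form of the inequality is usually proved by the entropy method [8, 10, 13, 4], with a separate and harder argument for the lower tail [6, 7]. The same tools are used in [17, 15]. Other approaches to Talagrand's inequality go through concentration on the discrete cube [12] or infimum-convolution inequalities [14].

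In this article we prove the theorem from first principles. Section 3 obtains the required concentration inequality, for both tails at once, from a lemma about a single observation. Section 4 deduces the theorem. We keep from [1, 3] the plan of comparing levels and taking a union bound, but we rescale the minimizer itself instead of estimating suprema over belts. One argument then gives the upper and the lower bound together.

We use the following setting. Let $F$ be a class of measurable functions from $\mathcal X$ to $[-b,b]$, and let $X,X_1,\dots,X_n$ be independent with law $P$, where $n\ge2$. Write
$$\mathbb Ef=\mathbb Ef(X),\qquad \mathbb E_nf=\frac1n\sum_{i=1}^nf(X_i),\qquad F_r=\{f\in F:\mathbb Ef=r\}.$$
A *$\rho$-approximate empirical minimizer* is a sample-dependent $\hat f\in F$ with $\mathbb E_n\hat f\le\inf_{f\in F}\mathbb E_nf+\rho$. Its risk is the random variable $\mathbb E\hat f=\int\hat f\,dP$. For nonempty $H\subset F$ put
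$$Z_H=\sup_{f\in H}(\mathbb Ef-\mathbb E_nf),$$
and define
$$\xi'_n(r)=\mathbb EZ_{F_r},\qquad \xi'_n(0,r)=\mathbb EZ_{\{f\in F:\,\mathbb Ef<r\}}.$$
As in [3], $\xi'_n(r)=0$ when $F_r$ is empty. We make the usual measurability assumptions: each supremum over functions can be restricted to a countable subclass, and $\mathbb E\hat f$ and $\mathbb E_n\hat f$ are measurable.

## 2 Preliminaries

The two assumptions on the class are those of [3].

**Definition 1.** *Let $0<\beta\le1\le B$. The class $F$ is $(\beta,B)$-Bernstein if $\mathbb Ef\ge0$ and $\mathbb Ef^2\le B(\mathbb Ef)^\beta$ for all $f\in F$. It is star-shaped if $\alpha F\subset F$ for all $\alpha\in[0,1]$.*

It is convenient to measure each nonempty level $F_r$ by the best empirical value it offers. Set
$$M(r)=\sup_{f\in F_r}(-\mathbb E_nf)=Z_{F_r}-r,\qquad \mu(r)=\xi'_n(r)-r,\qquad \mu^*=\sup_{r\ge0}\mu(r).$$
Thus $\mu(r)=\mathbb EM(r)$ on nonempty levels, and $\mu(r)=-r$ on empty ones. A star-shaped class contains $0$, so $\mu^*\ge\mu(0)\ge0$. Apart from this, star-shapedness enters only through the following scaling observation from [1, 3].

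**Lemma 1.** *Let $F$ be star-shaped. If $f\in F$ and $0<s\le\mathbb Ef$, then*
$$M(s)\ge\frac{s}{\mathbb Ef}\,(-\mathbb E_nf).\tag{1}$$
*Moreover, $\mu(r)\le-3r/4$ whenever $r>\inf\{s>0:\xi'_n(s)\le s/4\}$.*

**Proof:** Inequality (1) holds because $(s/\mathbb Ef)f\in F_s$. For the second claim we may assume that $F_r$ is nonempty. Pick $0<s<r$ with $\mu(s)\le-3s/4$. Taking in (1) the supremum over $f\in F_r$ and then the expectation gives $\mu(r)\le(r/s)\mu(s)\le-3r/4$. ■

## 3 Concentration by dilation

In this section $G$ is a class of functions such that
$$|g|\le h,\qquad \mathbb Eg=0,\qquad \mathbb Eg^2\le\sigma^2\qquad\text{for all }g\in G.$$
Fix a real number $\lambda$, of either sign, with $|\lambda|\le1/(2h)$, and put
$$\kappa=1+2h\lambda\ge0.$$
The next lemma moves the expectation over one observation into the exponent. The price is a variance term and a dilation of that observation by $\kappa$.

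**Lemma 2.** *Let $G$ be finite, let $(W_g)_{g\in G}$ be a bounded random vector, and define $\varphi(y)=\mathbb E\max_{g}(W_g+y_g)$ for $y\in\mathbb R^G$. Then $Y=(g(X))_{g\in G}$ satisfies*
$$\mathbb Ee^{\lambda\varphi(Y)}\le\exp\big(\lambda\,\mathbb E\varphi(\kappa Y)+\lambda^2\sigma^2\big).$$

**Proof:** Subtracting a constant from all the $W_g$, we may assume that $\varphi(0)=0$. Then $D=\varphi(Y)$ satisfies $|D|\le h$. Let $p_g$ be the probability that the maximum of $W$ is attained at $g$, with ties broken in a fixed order. Using this maximizing index in the definition of $\varphi(y)$ shows that $\varphi(y)\ge\sum_gp_gy_g$. Hence
$$D\ge V:=\sum_gp_g\,g(X).$$
As a convex combination of the $g(X)$, the variable $V$ satisfies $|V|\le h$, $\mathbb EV=0$ and $\mathbb EV^2\le\sigma^2$. Since $D^2-V^2=(D+V)(D-V)\le2h(D-V)$, we obtain
$$\mathbb ED^2\le\sigma^2+2h\,\mathbb ED.\tag{2}$$
Now $e^z\le1+z+z^2$ for $|z|\le1$, so
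$$\mathbb Ee^{\lambda D}\le1+\lambda\mathbb ED+\lambda^2(\sigma^2+2h\,\mathbb ED)\le\exp\big(\lambda\kappa\,\mathbb ED+\lambda^2\sigma^2\big).$$
Finally, $\varphi$ is convex and vanishes at $0$. If $\lambda\ge0$, then $\kappa\ge1$ and $\kappa\varphi(y)\le\varphi(\kappa y)$. If $\lambda<0$, then $0\le\kappa<1$ and $\kappa\varphi(y)\ge\varphi(\kappa y)$. In both cases $\lambda\kappa D\le\lambda\varphi(\kappa Y)$. ■

Applying the lemma once for each observation gives Talagrand's inequality.

**Theorem 1.** *Let $G$ be countable and $Z=\sup_{g\in G}\sum_{i=1}^ng(X_i)$. For $|\lambda|\le1/(2h)$,*
$$\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le\exp\big(\lambda^2(n\sigma^2+2h\,\mathbb EZ)\big).$$

**Proof:** By bounded convergence we may assume that $G$ is finite. For $0\le k\le n$ let
$$T_k=\mathbb E\Big[\max_{g}\Big(\sum_{i\le k}g(X_i)+\kappa\sum_{i>k}g(X_i)\Big)\,\Big|\,X_1,\dots,X_k\Big],$$
so that $T_n=Z$ and $T_0=\kappa\,\mathbb EZ$. Fix $X_1,\dots,X_{k-1}$ and apply Lemma 2 with
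$$W_g=\sum_{i<k}g(X_i)+\kappa\sum_{i>k}g(X_i),\qquad Y=(g(X_k))_{g\in G}.$$
By independence, $\varphi(Y)=T_k$ and $\mathbb E\varphi(\kappa Y)=T_{k-1}$. Therefore $\mathbb Ee^{\lambda T_k}\le e^{\lambda^2\sigma^2}\,\mathbb Ee^{\lambda T_{k-1}}$. Iterating gives $\mathbb Ee^{\lambda Z}\le\exp(\lambda\kappa\,\mathbb EZ+n\lambda^2\sigma^2)$, which is the claim. ■

**Corollary 1.** *Let $H\subset F$ be nonempty, with $\mathbb Ef^2\le\sigma^2$ for all $f\in H$, and let $u>0$. Each of the two variables $\pm(Z_H-\mathbb EZ_H)$ exceeds*
$$2\sqrt{(\sigma^2+4b\,\mathbb EZ_H)\frac un}+4b\min\Big\{1,\frac un\Big\}\tag{3}$$
*with probability at most $e^{-u}$.*

**Proof:** Since $|Z_H|\le2b$, we may assume that $u<n$. Apply Theorem 1 to $G=\{\mathbb Ef-f:f\in H\}$, with $h=2b$ and $Z=nZ_H$, and write $v=n\sigma^2+4b\,\mathbb EZ$. For $0<\lambda\le1/(4b)$, Markov's inequality shows that each of $\pm(Z-\mathbb EZ)$ exceeds $\lambda v+u/\lambda$ with probability at most $e^{-u}$. Take $1/\lambda=\sqrt{v/u}+4b$. ■

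## 4 The risk of empirical minimizers

For $\epsilon>0$, let $r_{\epsilon,-}$ and $r_{\epsilon,+}$ be the infimum and the supremum of the set
$$\{0\le r\le b:\ \mu(r)\ge\mu^*-\epsilon\}.$$
We show that, unless it is very small, the risk of $\hat f$ belongs to this set. A nearly optimal level forces $-\mathbb E_n\hat f$ to be at least about $\mu^*$. By (1), every level $s$ just below $\mathbb E\hat f$ then has $M(s)$ at least about $\mu^*$. Corollary 1 makes this unlikely if $\mu(s)<\mu^*-\epsilon$.

The following is Theorem 7 of [3], with the role of the bound $b$ made explicit.

**Theorem 2.** *For all $c_1>0$ and $L\ge1$ there is a constant $c=c(c_1,L)$ with the following property. Let $F$ be a star-shaped $(\beta,B)$-Bernstein class of functions bounded by $b$. Let $x>0$, put $t=x+\log n$ and*
$$r'=\max\Big\{\inf\{r>0:\xi'_n(r)\le r/4\},\ \frac{cbt}n,\ c\Big(\frac{Bt}n\Big)^{1/(2-\beta)}\Big\},$$
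*and suppose that $\min\{b,r'\}\le L$. Let $\hat f$ be a $\rho$-approximate empirical minimizer, where $0\le\rho<r'/2$, and let*
$$\epsilon\ge c\Big(\max\{\mu^*,r'^\beta\}\frac{(B+b)t}n\Big)^{1/2}+\rho.$$
*Then, on an event of probability at least $1-e^{-x}$:*

1. *$\mathbb E\hat f\le\max\{1/n,\ r_{\epsilon,+}\}$;*
2. *$\mathbb E\hat f\ge r_{\epsilon,-}$, provided that $\xi'_n(0,c_1/n)<\mu^*-\epsilon$.*

Every bounded class is covered, by taking $L=\max\{1,b\}$. If $b\le1$, or if $b$ is arbitrary and $r'\le1$, the constant depends on $c_1$ alone. The statement in [3] records no dependence of $c$ on $b$. It has to be read with $b$ fixed, since Section 5 shows that it is false if read as uniform in $b$.

**Proof:** *Choice of constants.* Put
$$a=\frac{\min\{1,c_1\}}n,\qquad q=\min\{2r',b\},\qquad N=\Big\lceil n\log\frac{2L}a\Big\rceil,\qquad u=x+\log(N+3).$$
Since $n\ge2$, we have $1\le u\le Kt$ for some $K=K(c_1,L)\ge1$. We take $c=56KL$. The definition of $r'$ gives
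$$a\le\frac1n\le r',\qquad \frac{bu}n\le\frac{r'}{56},\qquad \frac{Bu}n\le\frac{r'^{\,2-\beta}}{56}.\tag{4}$$
Set
$$\delta=4\sqrt{\big(2Br'^\beta+4b(\mu^*+q)\big)\frac un}.$$
Since $q\le2\min\{b,r'\}\le2Lr'^\beta$, the inner bracket is at most $12L(B+b)\max\{\mu^*,r'^\beta\}$. As $16\sqrt{12KL}\le c$, it follows that
$$4\delta+\rho\le\epsilon.\tag{5}$$
By (4), the number $b\min\{1,u/n\}$ is at most $q$. It is also at most $bu/n$, so
$$\frac bn\le4b\min\Big\{1,\frac un\Big\}\le4\sqrt{\frac{bqu}n}\le\frac\delta2.\tag{6}$$
Corollary 1 with $\sigma^2=2Br'^\beta$ therefore yields the following.

> $(*)$ If $\mathbb Ef\le2r'$ on $H$ and $\mathbb EZ_H\le\mu^*+q$, then each of $\pm(Z_H-\mathbb EZ_H)$ exceeds $\delta$ with probability at most $e^{-u}$.

Since $\xi'_n(s)\le\mu^*+s$, this applies to $\pm(M(s)-\mu(s))$ for every nonempty level with $s\le q$.

Write $R=\mathbb E\hat f$ and $\theta=\mu^*-\epsilon$, and consider the event
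$$A=\{R\le q\}\cap\{-\mathbb E_n\hat f\ge\theta+2\delta\}.$$

*Step 1: $A$ fails with probability at most $2e^{-u}$.* As $0\in F$, we have $-\mathbb E_n\hat f\ge-\rho$. If $R>q$, then $R>2r'$, so $F_{2r'}$ is nonempty and Lemma 1 gives
$$M(2r')\ge-\rho>-r'/2\ge\mu(2r')+r'.$$
For $H=F_{2r'}$, Lemma 1 also gives $\mathbb EZ_H\le r'/2$. By (4), the quantity (3) is then at most $(2\sqrt{4/56}+4/56)\,r'<r'$. Hence $\Pr(R>q)\le e^{-u}$.

Next, choose $s$ with $\mu(s)\ge\max\{0,\mu^*-\delta\}$. Then $F_s$ is nonempty, and $s\le r'$ by Lemma 1, so $s\le q$. By $(*)$ and (5), with probability at least $1-e^{-u}$,
$$-\mathbb E_n\hat f\ge M(s)-\rho\ge\mu^*-2\delta-\rho\ge\theta+2\delta.$$

*Step 2: the risk avoids the bad levels.* Call $s\in[a,q]$ *bad* if $F_s$ is nonempty and $\mu(s)<\theta$. Since $q\le2L$, the $N$ intervals $[ae^{j/n},ae^{(j+1)/n}]$, $0\le j<N$, cover all bad points. Let $J$ be the set of bad points in one of these intervals, and suppose that $s\in J$.

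On the event $A\cap\{R\in J,\ R\ge s\}$ we have $0\le1-s/R\le1/n$. Hence, by (1) and (6),
$$M(s)\ge\frac sR\,(-\mathbb E_n\hat f)\ge-\mathbb E_n\hat f-\frac bn\ge\theta+\delta>\mu(s)+\delta.$$
By $(*)$, this event has probability at most $e^{-u}$. Take $s=\min J$ if the minimum exists. Otherwise let $s$ decrease to $\inf J$ along a sequence in $J$, so that the events increase to $A\cap\{R\in J\}$. Either way,
$$\Pr(A\cap\{R\in J\})\le e^{-u}.$$
Summing over the intervals, we find that with probability at least $1-(N+2)e^{-u}$ the event $A$ holds and
$$R<a\qquad\text{or}\qquad\mu(R)\ge\mu^*-\epsilon.\tag{7}$$
The second alternative implies $r_{\epsilon,-}\le R\le r_{\epsilon,+}$. Since $a\le1/n$, the first assertion follows.

*Step 3: very small risks.* Assume that $\xi'_n(0,c_1/n)<\theta$, and let $H=\{f\in F:\mathbb Ef<a\}$. Then $\mathbb EZ_H<\theta\le\mu^*$ and $a\le r'$, so $(*)$ applies. On $A\cap\{R<a\}$,
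$$Z_H\ge R-\mathbb E_n\hat f\ge\theta+2\delta>\mathbb EZ_H+\delta.$$
Discarding one more event of probability at most $e^{-u}$ thus removes the first alternative in (7), which proves the second assertion. The total probability discarded is at most $(N+3)e^{-u}=e^{-x}$. ■

## 5 Discussion

The statement of Theorem 1 is known, up to constants [4, 6, 7], and parts of its proof have precedents. Comparing an increment of the supremum with a centered minorant, as in (2), is a device from the entropy proofs of Rio [13] and Bousquet [4]. Bounding a Laplace transform one coordinate at a time is the method of Talagrand [16], Maurey [11] and Samson [14]. With $\kappa$ replaced by $1$, the sequence $T_k$ is the Doob martingale of $Z$, which Marchina [9] uses to study suprema of empirical processes.

The step for which we know no earlier source is the dilation. For the Doob martingale, the term $2h\,\mathbb ED$ in (2) depends on the past, and the sum of these terms has to be controlled separately. The factor $\kappa$ absorbs each term as it appears, for either sign of $\lambda$.

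We end with two examples showing that the first assertion of Theorem 2 fails if the condition $\min\{b,r'\}\le L$ is dropped and $c$ is required to be independent of $b$. In both, $c$ is an arbitrary fixed constant and $n$ is large.

**Example 1** ($\beta=1/2$). Let $f$ equal $-n^2$ on a set of probability $n^{-2}$ and $n$ elsewhere, and let $F=\{\alpha f:0\le\alpha\le1\}$. Then $\mathbb Ef\ge n/4$ and $\mathbb Ef^2\le2n^2$, so we may take $b=n^2$ and $B=4n^{3/2}$. Each level contains at most one function, so $\xi'_n=0$, $\mu^*=0$ and $r_{\epsilon,+}\le\epsilon$.

For $x=2\log n$ and $\rho=1$ we have $r'=O(n\log n)$, and the smallest admissible $\epsilon$ is $O((n\log n)^{3/4})$. Hence $\mathbb Ef>\max\{1/n,r_{\epsilon,+}\}$. But with probability greater than $n^{-2}=e^{-x}$, the sample meets the set where $f$ is negative. In that case $\mathbb E_nf<0$, and $f$ is the empirical minimizer.

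**Example 2** ($\beta=1$). We adapt the construction of [3, Lemma 3]. Let $P$ be uniform on an array with $n^2$ rows and $m$ columns. List the $n$-element sets of rows as $S_1,\dots,S_\ell$, and put $r_j=4^{j-\ell-1}$ for $0\le j\le\ell$. For an $n$-point set $T$, let $f_{T,j}$ be the function of mean $r_j$ that equals $-1$ on $T$ and is constant elsewhere. Let $F$ be the star-shaped hull of all the $f_{T,0}$ together with those $f_{T,j}$, $j\ge1$, for which $T$ has one point in each row of $S_j$. For large $m$, this class is bounded by $1$ and is $(1,2)$-Bernstein.

Every sample lies in some $T$, so $\mu^*=\mu(r_0)=1$. If $r_{j-1}<r\le r_j$, then $M(r)$ is at most the larger of $1/4$ and the fraction of the sample in the rows of $S_j$. Thus $\mu(r)\le1/4+1/n$ for all $r>r_0$. For $x=1$ and small $\rho$, the value $\epsilon=1/2$ is admissible, and $r_{\epsilon,+}=r_0$. With probability greater than $1/2$, the sample occupies $n$ distinct rows, and then some $f_{T,j}$ with $j\ge1$ is an empirical minimizer.

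Now multiply the class by $1/r_0$, and with it $b$, $B$, $r'$, $\rho$ and $\epsilon$. Since $\beta=1$, the conditions on $\rho$ and $\epsilon$ are preserved. We obtain $r_{\epsilon,+}=1$, while $\mathbb E\hat f\ge4$ with probability greater than $e^{-x}$.
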